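\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\out}{\mathrm{out}}

\title{A provably stable universal neural network\\ with two neurons and one scalar stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stogin, Mali and Giles showed that six state neurons and an output neuron, attached to two differentiable stacks of width four, stably simulate $T$ steps of any single-tape Turing machine in time $O(T^2)$, provided the sigmoid gain $H$ is large enough. We prove that \textbf{two state neurons and one stack of width one} suffice, with the update equations of their neural network pushdown automaton (nnPDA). A single such network simulates every \textbf{multitape} Turing machine in time $O(T)$. It needs only bounded precision, and it stays correct forever under small errors in the weights and small adversarial noise at every step. The result holds for every $H>4$, and this range is optimal for a stable stack. The proof applies push and pop simultaneously, with unnormalized strengths, so that the stack runs a cellular automaton while the two neurons act as its clock.
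\end{abstract}

\noindent\textbf{Keywords:} Turing Completeness, Neural Stack, Cellular Automata, Stability, Finite Precision, Linear Time.

\section{Introduction}

In the Chomsky hierarchy, the power of a machine is set by its memory. A finite control with one stack recognizes only context-free languages, and with two stacks it is a Turing machine. Stogin, Mali and Giles (2020) carried this picture over to neural networks. They defined a differentiable stack and proved it stable. They then used one copy for a pushdown automaton (nnPDA) and two copies for a Turing machine (nnTM).

A universal network of this kind can be judged on three counts.
\begin{itemize}
\item Size: how many neurons and stacks it has, and how wide a stack cell is.
\item Speed: how many steps it spends on $T$ steps of the simulated machine.
\item Stability: for which gains $H$ errors do not accumulate.
\end{itemize}
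The universal nnTM has six state neurons and two stacks of width four. It spends $O(T^2)$ steps on a single-tape machine, and it is stable for sufficiently large $H$. Its size and speed come from a small universal Turing machine, since each neural stack only imitates a discrete one. Can a neural stack do more and remain stable?

It can. Consider a stack of scalars with one high cell among low ones, and apply push and pop together, each with strength $1/3$. The high value is spread over three cells, which all fall below $1/2$ and begin to fade. Rounded to bits, the stack now looks empty. However, the fading trace lies where the sigmoid is almost linear, so later operations act on it as convolutions. A fixed list of them can build a long filter, and one strong operation then lifts the filtered trace back over the threshold. This happens at all depths at once. Because the list has fixed length, a fixed number of bits is enough.

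We turn this observation into a stable simulation of an arbitrary one-dimensional cellular automaton (Theorem~\ref{thm:stable}). It yields our main result, Theorem~\ref{thm:main}: for every $H>4$, one nnPDA with two state neurons and a scalar stack simulates all multitape Turing machines in linear time. The answer is read by thresholding the top cell. If this readout is counted as an output neuron, the total is three neurons instead of seven. For $H\le4$ no choice of weights gives a stable stack (Proposition~\ref{prop:sharp}).

\section{Related Work}

Recurrent networks with unbounded precision are Turing complete (Siegelmann and Sontag, 1995). Three analog neurons added to a binary network suffice (\v{S}\'ima, 2018), and so does iterating a deep ReLU block of width three or four (Bournez et al., 2026). With bounded precision an external memory is needed. Chung and Siegelmann (2021) use 54 neurons and two growing memories. The closest work is Stogin et al.\ (2020), whose architecture we use and whose bound rests on a machine of Neary and Woods (2009). Later tensor constructions report 11 unbounded-precision neurons with time $O(T^2)$, and 13 bounded or 6 unbounded-precision neurons with time $O(T^6)$ (Mali et al., 2023a,b). Zubi\'c et al.\ (2026) treat finite-precision controllers with a discrete tape. DuSell and Chiang (2023) show that a different, nondeterministic neural stack recognizes intersections of context-free languages.

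Choosing a better discrete machine cannot give our result. States can be traded for symbols, as in the two-state machine of Rogozhin (1996), but that machine needs a full tape and 18 symbols. One discrete stack is never universal, and one tape needs quadratic time even for palindromes (Hennie, 1965). The classical multitape universal machine loses a logarithmic factor (Hennie and Stearns, 1966).

Several of our tools are borrowed. Long convolutions are built from short ones by Crounse and Chua (1996) and Zhou (2020). Writing a cellular automaton as two threshold layers is standard; see Gilpin (2019). Our sparse code follows the idea of optical orthogonal codes (Chung, Salehi and Wei, 1989), and Lemma~\ref{lem:sign} uses a Riesz product. Linearization at an attracting fixed point is due to Koenigs (1884). Wang (1991) proved that two sigmoid neurons can be chaotic, and our clock uses similar sensitivity to store a program. Fast and universal simulation by cellular automata is classical (Smith, 1972; Albert and Culik, 1987; Martin, 1994). We prove the versions of these tools that we need.

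\section{Sparse Representation of a Cellular Automaton}\label{sec:ca}

We rewrite a cellular automaton until it fits in a scalar stack. We give a threshold version in \S\ref{sec:threshold}, encode it as a sparse bit sequence in \S\ref{sec:sparse}, and express its update by filters in \S\ref{sec:filters}.

\subsection{The Cellular Automaton (CA)}\label{sec:threshold}

\begin{definition}[CA, classical version]
A CA consists of a finite alphabet $\Sigma$ with a blank $\sqcup$, a set $F\subset\Sigma$, and a rule $\varphi:\Sigma^3\to\Sigma$ with $\varphi(\sqcup,\sqcup,\sqcup)=\sqcup$. On input $w\in\Sigma^*$, the row $a^0_1a^0_2\cdots$ is $w$ followed by blanks, and
$$a^n_0=\sqcup,\qquad a^{n+1}_j=\varphi(a^n_{j-1},a^n_j,a^n_{j+1})\quad(j\ge1).$$
The CA \emph{signals} at step $n$ if $a^n_1\in F$.
\end{definition}

Put $\ell_n=|w|+n+2$, so that $a^n_j=\sqcup$ for $j\ge\ell_n-1$. We split each step into a layer that recognizes triples and a layer that applies $\varphi$. End markers supply new blanks.

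\begin{definition}[CA, threshold version]
The \emph{channels} are the elements of
$$\A_1=\Sigma\cup\{\lhd,\rhd\},\qquad \A_2=\Sigma^3\cup\{\lhd',\rhd'\},$$
and one further channel $\out$. For $\nu\in\{1,2\}$ and $d\in\{-1,0,1\}$, the nonzero weights $\omega_\nu(d,a,b)$ are
\begin{gather*}
\omega_1(d,a_d,(a_{-1},a_0,a_1))=4,\qquad \omega_1(1,a,\out)=8\quad(a\in F),\\
\omega_1(0,\lhd,\lhd')=\omega_1(0,\rhd,\rhd')=\omega_2(0,(a,b,c),\varphi(a,b,c))=12,\\
\omega_2(0,\lhd',\lhd)=\omega_2(0,\lhd',\sqcup)=\omega_2(0,\rhd',\sqcup)=\omega_2(-1,\rhd',\sqcup)=\omega_2(-1,\rhd',\rhd)=12.
\end{gather*}
The active pairs at step $n$ are
\begin{align*}
Y_1^n&=\{(j,a^n_j):0\le j\le\ell_n\}\cup\{(0,\lhd),(\ell_n,\rhd)\},\\
Y_2^n&=\{(j,(a^n_{j-1},a^n_j,a^n_{j+1})):0<j<\ell_n\}\cup\{(0,\lhd'),(\ell_n,\rhd')\},
\end{align*}
and we write $Y_3^n=Y_1^{n+1}$. For $j\in\Z$ and a channel $b$, let
$$\sigma_\nu^n(j,b)=\sum_{d,a\,:\,(j+d,a)\in Y^n_\nu}\omega_\nu(d,a,b).$$
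\end{definition}

In the first layer, a triple receives $4$ for each of its entries that is present. In the second, each pair of $Y_1^{n+1}$ receives exactly one contribution and no other pair receives any. Hence
\begin{equation}\label{eq:gap}
\sigma_\nu^n=12\ \text{ on }Y^n_{\nu+1},\qquad \sigma_\nu^n\le8\ \text{ elsewhere}.
\end{equation}
Also $\sigma^n_\nu(0,\out)$ is $8$ if $\nu=1$ and the CA signals at step $n$, and is $0$ otherwise. Note that $\omega_\nu(d,a,b)\neq0$ implies $a\in\A_\nu$ and $b\notin\A_\nu$.

\subsection{The sparse code}\label{sec:sparse}

\begin{definition}[CA, sparse version]
Let $\kappa$ be nine times the number of channels. Partition the \emph{code numbers} $4,4^2,\dots,4^\kappa$ into sets $G_a$ of size nine, one for each channel, with $4\in G_\out$. Let $N>4^{\kappa+1}$ be a multiple of $4$. For $j\in\Z$ and a code number $g$, call $\pos(j,g)=jN+g-4$ a \emph{code site}. Set
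$$X^n_\nu=\{\pos(j,g):(j,a)\in Y^n_\nu,\ g\in G_a\}.$$
Let $\chi^n_\nu\in\{0,1\}^\Z$ be the indicator of the union of $X^n_\nu$ and its mirror image under $i\mapsto-1-i$.
\end{definition}

The mirror image will account for the top of the stack. The points of $X^n_\nu$ are even, at least $12$, and at least $12$ apart. Site $0$ is a code site of the channel $\out$.

\subsection{The filters}\label{sec:filters}

A real Laurent polynomial $P=\sum_tP_tz^t$ acts on bounded sequences by $(Pv)_i=\sum_tP_tv_{i-t}$. We write $\|\cdot\|$ for the supremum norm and $\|P\|_1=\sum_t|P_t|$, so $\|Pv\|\le\|P\|_1\|v\|$.

\begin{definition}[Admissible filter]
$P$ is \emph{admissible} if it is a positive constant times a product of factors $z+z^{-1}-\xi$ with $\xi\in[-2,2]$. Equivalently, $P(z)=P(1/z)$, the leading coefficient is positive, and all zeros lie on the unit circle.
\end{definition}

Admissible filters are the ones our stack will apply. Define
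$$S_\nu=\sum_{d,a,b}\frac{\omega_\nu(d,a,b)}9\sum_{g\in G_a,\,g'\in G_b}\left(z^{g'-g-dN}+z^{g-g'+dN}\right),\qquad
P_\nu=S_\nu-\frac{S_\nu(1)}2\left(z^{3N/2}+z^{-3N/2}\right).$$
Then $P_\nu(1)=0$, and $\|P_\nu\|_1=2S_\nu(1)$ does not depend on $N$.

\begin{proposition}[One layer is one admissible filter]\label{prop:filter}
For a suitable $N$ there are admissible $T_1,T_2$ with $T_\nu(1)=0$ such that, for all $w$, $n$, $\nu$ and $i\ge0$,
$$(T_\nu\chi^n_\nu)_i\ge12-\tfrac14\ \text{ if }i\in X^n_{\nu+1},\qquad (T_\nu\chi^n_\nu)_i\le8+\tfrac14\ \text{ otherwise},$$
and $|(T_\nu\chi^n_\nu)_0-\sigma^n_\nu(0,\out)|\le\frac14$.
\end{proposition}

The proof uses two lemmas. The first shows that $P_\nu$ has the right action but the wrong sign.

\begin{lemma}\label{lem:code}
The filter $-P_\nu$ is admissible. For $i\ge0$, the value $(P_\nu\chi^n_\nu)_i$ is $12$ on $X^n_{\nu+1}$ and at most $8$ elsewhere. At $i=0$ it is $\sigma^n_\nu(0,\out)$.
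\end{lemma}
\begin{proof}
Let $r=3N/2$. The filter $S_\nu$ is symmetric, has nonnegative coefficients, and has degree less than $r$. So for $c>S_\nu(1)$, the function $c\cos rx-S_\nu(e^{\mathrm{i}x})$ alternates in sign at $x=0,\pi/r,\dots,\pi$. As a polynomial of degree $r$ in $2\cos x$, it therefore has all its roots in $[-2,2]$. Letting $c\downarrow S_\nu(1)$ shows that $-P_\nu$ is admissible.

Write $X=X^n_\nu$. Each term in the sum defining $S_\nu$ is a multiple of $z^{u-v+eN}$, with distinct code numbers $u,v$ and $e\in\{-1,0,1\}$. It is of the first kind, $z^{g'-g-dN}$, exactly when $v$ belongs to a channel in $\A_\nu$. Each triple $(u,v,e)$ thus occurs at most once, with coefficient at most $12/9$. This term carries the point $\pos(j,g)\in X$ to a site $i$ with
$$i+4\equiv g+u-v\pmod N.$$
Since $N>4^{\kappa+1}$, the site $i$ determines the integer $g+u-v$. We will also use that a sum of at most three powers of $4$ determines its summands.

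Suppose $i=\pos(j',g')$ with $g'\in G_b$. Then $g+u=g'+v$, so $v=g$ and $u=g'$. Only terms of the first kind contribute. Each $(j'+d,a)\in Y^n_\nu$ contributes $\omega_\nu(d,a,b)/9$ nine times, so $(S_\nu\mathbf 1_X)_i=\sigma^n_\nu(j',b)$.

Suppose $i$ is not a code site. Then $v\notin\{g,u\}$. Any two contributions satisfy $g+u+\tilde v=\tilde g+\tilde u+v$, which forces $v=\tilde v$ and $\{g,u\}=\{\tilde g,\tilde u\}$. There are at most two choices of $(g,u)$ and three of $e$, and these determine $j$. So $(S_\nu\mathbf 1_X)_i\le6\cdot12/9=8$.

The two remaining terms of $P_\nu$ are negative. They reach only sites with $i+4\equiv g+N/2$, which are not code sites. By \eqref{eq:gap}, $P_\nu\mathbf 1_X$ is therefore $12$ on $X^n_{\nu+1}$ and at most $8$ on the rest of $\Z$. It also vanishes at odd sites. By symmetry,
$$(P_\nu\chi^n_\nu)_i=(P_\nu\mathbf 1_X)_i+(P_\nu\mathbf 1_X)_{-1-i}.$$
For even $i\ge0$ the second term is zero. For odd $i>0$ the first is zero and the second is at most $8$.
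\end{proof}

The second lemma repairs the sign.

\begin{lemma}\label{lem:sign}
For $0<\delta\le\frac12$ there is a filter $\Theta$ such that $-\Theta$ is admissible, $\Theta_0=1$, and $|\Theta_t|\le\delta$ for $t\ne0$.
\end{lemma}
\begin{proof}
Choose $J$ with $c=2(1+\delta^2)^J\ge1/\delta$. Put $r=3^{J+1}$, $\Phi(z)=\prod_{j=0}^{J-1}(1+\delta z^{3^j})$ and $\bar\Phi(z)=\Phi(1/z)$. Define
$$c\,\Theta=-z^{-r}(\Phi-z^r\bar\Phi)^2=2\Phi\bar\Phi-z^{-r}\Phi^2-z^r\bar\Phi^2.$$
Then $-\Theta$ is symmetric with positive leading coefficient. The function $z^r\bar\Phi/\Phi$ is analytic on the closed unit disc, vanishes at $0$, and has modulus one on the circle. By the maximum principle it is not $1$ in the open disc. So $\Theta$ has no zeros inside the circle, and by symmetry none outside.

The three terms on the right have disjoint supports. We have
$$\Phi\bar\Phi=\prod_j\left(1+\delta^2+\delta z^{3^j}+\delta z^{-3^j}\right),\qquad \Phi^2=\prod_j\left(1+2\delta z^{3^j}+\delta^2z^{2\cdot3^j}\right).$$
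Balanced and ordinary ternary expansions are unique. Hence $2\Phi\bar\Phi$ has constant term $c$ and other coefficients in $[0,c\delta]$, while $\Phi^2$ has coefficients in $[0,1]\subset[0,c\delta]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Take $\Theta$ from Lemma~\ref{lem:sign} with $2\kappa\delta\max_\nu\|P_\nu\|_1\le\frac14$. This choice is independent of $N$, so we may then take $N>2\deg\Theta$. Any $N$ consecutive sites contain at most $2\kappa$ ones of $\chi^n_\nu$, so $\|(\Theta-1)\chi^n_\nu\|\le2\kappa\delta$. The filter $T_\nu=(-P_\nu)(-\Theta)$ is admissible, vanishes at $1$, and satisfies $\|T_\nu\chi^n_\nu-P_\nu\chi^n_\nu\|\le\frac14$. Now apply Lemma~\ref{lem:code}.
\end{proof}

\section{Neural Network with Scalar Stack Memory}\label{sec:net}

In \S\ref{sec:stack} we find a periodic list of stack operations that runs the CA. In \S\ref{sec:clock} we generate this list with two neurons, and in \S\ref{sec:stability} we combine the two parts.

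Let $\varsigma(x)=1/(1+e^{-x})$ and $f(v)=\varsigma(H(v-\frac12))$. Fix $H>4$. The map $f$ is increasing, satisfies $f(1-v)=1-f(v)$, is strictly convex below $\frac12$, and has slope $H/4>1$ at $\frac12$. So it has three fixed points $\alpha<\frac12<\beta=1-\alpha$, and $\mu=f'(\alpha)$ lies in $(0,1)$. Put
$$\zeta=\tfrac1{10}\left(\tfrac12-\alpha\right),\qquad \vartheta=f(\alpha+4\zeta).$$
On compact subsets of $(-\infty,\frac12)$ the iterates $f^s$ converge uniformly to $\alpha$, and hence are equicontinuous. The same holds with $\beta$ above $\frac12$.

\begin{lemma}[Koenigs linearization]\label{lem:koenigs}
For small $|v|$ we have $f^s(\alpha+v)=\alpha+\mu^s(v+O(v^2))$, uniformly in $s\ge0$. The limit $\Psi(v)=\lim_s\mu^{-s}(f^s(v)-\alpha)$ exists uniformly on compact subsets of $(-\infty,\frac12)$. It is continuous, $\Psi(\alpha)=0$, and $\Psi(v)\to\infty$ as $v\uparrow\frac12$.
\end{lemma}
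\begin{proof}
For small $|v|$, the numbers $v_s=f^s(\alpha+v)-\alpha$ satisfy $|v_s|\le(\frac{1+\mu}2)^s|v|$ and $v_{s+1}=\mu v_s(1+O(v_s))$. The product of the factors $1+O(v_s)$ converges uniformly, and its partial products are $1+O(v)$. This gives the first claim and the limit near $\alpha$. A fixed iterate of $f$ maps any compact subset of $(-\infty,\frac12)$ into that neighborhood. Finally, $\Psi$ is nondecreasing, is positive just above $\alpha$, and satisfies $\Psi\circ f=\mu\Psi$. A finite limit $c$ at $\frac12$ would satisfy $c=\mu c>0$, which is impossible.
\end{proof}

\subsection{The differentiable stack}\label{sec:stack}

\begin{definition}[Stack operator of Stogin et al., width one]\label{def:stack}
For $K=(K_i)_{i\ge0}$ with $K_i\in[0,1]$, scalars $p_+,p_-$ and $C\in[0,1]$, let
$$(\pi(p_+,p_-,C)K)_i=f\big(p_+K_{i-1}+p_-K_{i+1}+(1-p_+-p_-)K_i\big),\qquad K_{-1}=C.$$
\end{definition}

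We apply this formula at every $i\ge0$, so empty cells start at $0$ and relax to $\alpha$. Write $\pi_pK=\pi(p,p,K_0)K$ and $\Delta=z-2+z^{-1}$. If $K$ is extended to $\Z$ by $K_{-1-i}=K_i$, then
$$\pi_pK=f\big((1+p\Delta)K\big),$$
with $f$ applied to each cell, and the mirror symmetry is preserved. We call $\pi_0$ an \emph{idle step}, and $\pi_p$ with $p>0$ a \emph{pulse} of amplitude $p$.

For $\frac14<q<\frac12$, a pulse of amplitude $q$ sends an isolated $\beta$ among $\alpha$'s below $\frac12$. The shape of the fading trace is the filter
$$E_q=\Psi\big(\beta-2q(\beta-\alpha)\big)+\Psi\big(\alpha+q(\beta-\alpha)\big)(z+z^{-1}).$$

\begin{lemma}\label{lem:factor}
There are $\lambda\in(\mu,1)$, integers $r_1<r_2$, constants $c_\nu>0$, and integer powers $q_{\nu,0},\dots,q_{\nu,r_\nu}$ of $\lambda$ with $\frac14<q_{\nu,0}<\frac12$, such that
$$\Big\|\,c\,\Delta\,E_{q_{\nu,0}}\prod_{j=1}^{r_\nu}(1+q_{\nu,j}\Delta)-T_\nu\Big\|_1<\frac14\qquad\text{for all }c\in[\lambda c_\nu,c_\nu].$$
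\end{lemma}
\begin{proof}
Since $T_\nu$ is admissible and vanishes at $1$, it is a positive multiple of $\Delta\prod_j(\Delta+e_j)$ with $e_j\in[0,4]$. Replace each zero $e_j$ by a small positive number and write $\Delta+e_j=e_j(1+e_j^{-1}\Delta)$. Append factors $1+q\Delta$ with $q$ small until $r_2>r_1$. By Lemma~\ref{lem:koenigs}, $E_q$ divided by its constant term tends to $1$ as $q\downarrow\frac14$. This gives the strict inequality for some $c=c_\nu$ and some positive real $q_{\nu,j}$. The inequality is an open condition. So for $\lambda$ close to $1$ it survives rounding each $q_{\nu,j}$ to a power of $\lambda$ and varying $c$ in $[\lambda c_\nu,c_\nu]$.
\end{proof}

All these quantities are now fixed, and one large integer $D$ remains to be chosen. The symbols $O$ and $o$ refer to $D\to\infty$. They are uniform in the input, the time, the cell and the noise. A quantity is \emph{negligible} if its size is at most $e^{-D^2+O(D)}$. It stays negligible when multiplied by $e^{O(D)}$.

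\begin{definition}[Round]
For a power $q$ of $\lambda$, define the integer $m(q)$ by $q=\lambda^{D-m(q)}$. Let $s_\nu=\sum_{j=0}^{r_\nu}(m(q_{\nu,j})+2)$, and let $\Lambda_\nu$ be the power of $\lambda$ with
$$\lambda c_\nu\zeta<\Lambda_\nu\mu^{s_\nu}\le c_\nu\zeta.$$
\emph{Round $\nu$} consists of the pulses $q_{\nu,0},\dots,q_{\nu,r_\nu},\Lambda_\nu$, in which each pulse $q$ is followed by $m(q)+1$ idle steps. In an \emph{execution} of the round, each amplitude may be off by a factor $1+O(1/D)$, and a negligible error may be added to every cell after every step.
\end{definition}

With $\varkappa=\log\mu/\log\lambda>1$ we have
\begin{equation}\label{eq:waits}
m(q_{\nu,j})=D+O(1),\qquad m(\Lambda_\nu)=\big(1+\varkappa(r_\nu+1)\big)D+O(1).
\end{equation}
Let $\bar K^n_\nu=\alpha+(\beta-\alpha)\chi^n_\nu$ be the ideal stack.

\begin{proposition}[A round computes a layer]\label{prop:round}
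Let $D$ be large and suppose $\|K-\bar K^n_\nu\|\le1/D$. Then in every execution of round $\nu$ from $K$:
\begin{enumerate}
\item[(a)] the final stack is within $1/D$ of $\bar K^n_{\nu+1}$;
\item[(b)] the top cell exceeds $\vartheta$ after some step if $\nu=1$ and the CA signals at step $n$, and otherwise it stays below $\vartheta$;
\item[(c)] the stack stays within $o(1)$ of the stack of any other such execution.
\end{enumerate}
\end{proposition}
\begin{proof}
The map $\pi_p$ is Lipschitz with constant $\frac H4(1+4p)$. A round has $O(D)$ steps, of which $O(1)$ are pulses, each of amplitude $e^{O(D)}$. So the additive errors have a negligible total effect. We omit them and prove each claim with room to spare. Drop the indices $\nu,n$.

The ones of $\chi$ are at least $12$ apart. So in the first pulse the argument of $f$ is, up to $O(1/D)$, equal to $\beta-2q_0(\beta-\alpha)$ at a one, $\alpha+q_0(\beta-\alpha)$ next to a one, and $\alpha$ elsewhere. These three numbers are below $\frac12$. The pulse and its idle steps apply $f$ a total of $m(q_0)+2$ times. By Lemma~\ref{lem:koenigs} they leave the stack
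$$\alpha+\mu^{m(q_0)+2}\big(E_{q_0}\chi+o(1)\big).$$

Suppose the stack is $\alpha+\mu^s(V+o(1))$, with $\|V\|=O(1)$ and $s\ge D/2$. In the pulse $q_j$ the argument of $f$ is $\alpha+\mu^s((1+q_j\Delta)V+o(1))$. By the first claim of Lemma~\ref{lem:koenigs}, after the idle steps the stack is
$$\alpha+\mu^{s+m(q_j)+2}\big((1+q_j\Delta)V+o(1)\big).$$
Hence the stack just before the last pulse is $\alpha+\mu^{s_\nu}(V+o(1))$, where now $V=E_{q_0}\prod_{j\ge1}(1+q_j\Delta)\chi$.

Put $c=\Lambda_\nu\mu^{s_\nu}/\zeta\in[\lambda c_\nu,c_\nu]$. In the last pulse the argument of $f$ is
\begin{equation}\label{eq:amplified}
\alpha+\zeta c\,\Delta V+o(1).
\end{equation}
Lemma~\ref{lem:factor} gives $\|c\Delta V-T_\nu\chi\|<\frac14$. By Proposition~\ref{prop:filter}, \eqref{eq:amplified} is bounded, is at least $\alpha+11\zeta=\frac12+\zeta$ on $X^n_{\nu+1}$, and is at most $\frac12-\zeta$ at all other $i\ge0$. At least $D$ idle steps follow. By Lemma~\ref{lem:koenigs} and the symmetry of $f$, they bring the stack within $O(\mu^D)$ of $\bar K^n_{\nu+1}$. This proves (a).

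Site $0$ is neither a one of $\chi$ nor next to one, so the top cell is $\alpha+o(1)$ until the last pulse. If $\sigma^n_\nu(0,\out)=8$, it then becomes at least $f(\alpha+7\zeta)>\vartheta$. Otherwise it becomes, and remains, at most $f(\alpha+\zeta)<\vartheta$. This proves (b).

For (c), the arguments of $f$ in two executions differ by $o(1)$ at the first pulse, and by \eqref{eq:amplified} also at the last. At both pulses they are bounded and bounded away from $\frac12$, so equicontinuity covers the idle steps that follow. From the second pulse until the last, both stacks are $\alpha+o(1)$.
\end{proof}

\subsection{The two-neuron nnPDA}\label{sec:clock}

Program and data will be placed on the initial stack. The input alphabet therefore has one letter, and we omit its index.

\begin{definition}[nnPDA of Stogin et al., two neurons and width one]\label{def:nnpda}
The state is $(Q,K)$ with $Q\in[0,1]^2$, and the stack reading is $(R_0,R_1)=(K_0,1-K_0)$. One step produces
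$$Q'_i=f\Big(\sum_{j,l}(W_Q)_i{}^{jl}R_lQ_j\Big),\qquad K'=\pi(p_+,p_-,C)K,$$
where $p_\pm=\sum_{j,l}(W_{p_\pm})^{jl}R_lQ_j$ and $C=\sum_{j,l}(W_C)^{jl}R_lQ_j$.
\end{definition}

Stogin et al.\ fill these tensors from a transition table. We choose other real values.

\begin{definition}[Noisy run]
An \emph{$\eta$-run} is a sequence $(Q^t,K^t)$ with entries in $[0,1]$ whose first term is within $\eta$ of the prescribed initial state, and in which each later term is within $\eta$ of the image of its predecessor. Distances are in the supremum norm. The $0$-run is called \emph{exact}.
\end{definition}

In the next proposition, the first neuron decays toward a threshold and the second fires when it arrives. The exact point of arrival sets the size of the pulse, which in turn sets the next point of arrival. One saturated pulse per period erases the accumulated error.

\begin{proposition}[Two neurons generate the pulses]\label{prop:clock}
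Fix $L\ge2$. Let $m_0,\dots,m_{L-1}$ be integers with $D/2\le m_k=O(D)$ and $m_0\ge m_k+D/2$ for $k\ge1$. Let $\eta=e^{-3D^2}$. For large $D$ there are weights and a state $Q^0$ such that every $\eta$-run, from any initial stack, has the following properties.
\begin{enumerate}
\item[(a)] At all times $p_+=p_-=:p$, $C\in(0,1)$, and $C-K_0$ is negligible.
\item[(b)] For the first $m_0+1$ steps $p$ is negligible. Then, for $k=1,\dots,L-1,0$ repeated forever, there is one step with $p=\lambda^{D-m_k}(1+O(1/D))$, followed by $m_k+1$ steps with $p$ negligible.
\item[(c)] At all times $Q^t$ is within $o(1)$ of its value in the exact run.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The ideal cycle.} Put $\bar y_0=\bar y_L=1-2/D$ and $\bar\gamma_0=1$. We seek $\rho$, numbers $\bar\gamma_k$, and a point $(\bar y_1,\dots,\bar y_{L-1})$ of the cube $[1-1/D,1+1/D]^{L-1}$ with
\begin{align}
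\bar y_{k+1}&=\lambda^{m_k}(\lambda^2\bar y_k+\rho\bar\gamma_k)&&(0\le k<L),\label{eq:cycle1}\\
\bar\gamma_k&=\varsigma\big(D^3(1-\bar y_k)\big)&&(1\le k<L).\label{eq:cycle2}
\end{align}
At any point of the cube, \eqref{eq:cycle1} determines $\rho$ and the $\bar\gamma_k$ continuously, and
\begin{equation}\label{eq:sizes}
\rho=\lambda^{-m_0}(1+O(1/D)),\qquad\bar\gamma_k=\lambda^{m_0-m_k}(1+O(1/D)).
\end{equation}
For $k\ge1$ this gives $e^{-O(D)}\le\bar\gamma_k\le\frac12$, so $\varsigma^{-1}(\bar\gamma_k)=O(D)$. The map with coordinates $1-\varsigma^{-1}(\bar\gamma_k)/D^3$ therefore sends the cube into itself. By Brouwer's theorem it has a fixed point, and there \eqref{eq:cycle2} holds.

\emph{The weights.} Put $B=e^{-D^2}$, $\theta=B/\rho$ and $G=D^3/\theta+D^3-H/2$. Choose $x\in(f(0),\frac12)$ with
$$(1-x)\big(\varsigma^{-1}(x)+H/2\big)=\lambda-B.$$
This is possible because the left side is $0$ at $f(0)$ and $H/4>1$ at $\frac12$. For both values of $l$, set
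$$\big((W_Q)_i{}^{jl}\big)_{ij}=\frac1H\begin{pmatrix}\dfrac{\lambda}{x(1-x)}&-\dfrac B{1-x}\\[2ex]\dfrac{D^3}{\theta x}&-G\end{pmatrix},\qquad
\big((W_{p_\pm})^{jl}\big)_j=\lambda^{D-m_0}\Big(\frac1x,\,-1\Big).$$
Set $(W_C)^{10}=(1-4B)/x$, $(W_C)^{11}=B/x$ and $(W_C)^{2l}=0$.

Use the coordinates $Q_1=x(1+\theta y)$ and $Q_2=1-\gamma$. Since $R_0+R_1=1$, an exact step gives
$$Q_1'=\varsigma\Big(\varsigma^{-1}(x)+\frac{\theta(\lambda y+\rho\gamma)}{1-x}\Big),\qquad Q_2'=\varsigma\big(D^3(y-1)+G\gamma\big).$$
Suppose $0\le y\le2\rho$. Taylor's theorem gives $y'=\lambda y+\rho\gamma+O(\theta\rho^2)$, and noise adds $O(\eta/\theta)$. Both errors are negligible. Writing $\mathrm{negl}$ for negligible terms, a step of an $\eta$-run obeys
\begin{equation}\label{eq:clock}
y'=\lambda y+\rho\gamma+\mathrm{negl},\qquad \big|\gamma'-\varsigma\big(D^3(1-y)-G\gamma\big)\big|\le\eta.
\end{equation}
Moreover $0\le\theta y\le2B$, and
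\begin{equation}\label{eq:readout}
p=\lambda^{D-m_0}(\gamma+\theta y),\qquad C=(1+\theta y)\big((1-4B)K_0+B(1-K_0)\big).
\end{equation}
So (a) holds as long as $0\le y\le2\rho$, which the estimates below maintain.

\emph{One pulse.} Call $t$ a \emph{$k$-arrival} if $\gamma^t\le2\eta$ and $e_k:=|y^t-\bar y_k|\le D^{-4}$. At such a time $G\gamma^t$ and $\rho\gamma^t$ are negligible. If $k=0$, then $D^3(1-y^t)\ge D^2$, so $\gamma^{t+1}=1-\mathrm{negl}$. If $k\ge1$, then \eqref{eq:cycle2} and the fact that $\log\varsigma$ is $1$-Lipschitz give
$$\gamma^{t+1}=\bar\gamma_k\big(1+O(D^3e_k)+\mathrm{negl}\big).$$
In both cases $y^{t+1}=\lambda y^t+\mathrm{negl}$ and $G\gamma^{t+1}\ge e^{D^2-O(D)}$. Hence $\gamma^{t+2}\le2\eta$ and $y^{t+2}=\lambda^2y^t+\rho\gamma^{t+1}+\mathrm{negl}$. Compare this with \eqref{eq:cycle1}, using $\lambda^{m_k}\rho\bar\gamma_k\le2$:
\begin{equation}\label{eq:error}
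\big|\lambda^{m_k}y^{t+2}-\bar y_{k+1}\big|=\begin{cases}O(\lambda^{m_0})&k=0,\\O(D^3e_k)+\mathrm{negl}&k\ge1.\end{cases}
\end{equation}
In particular $y^{t+2}=\lambda^{-m_k}(1+O(1/D))$.

We claim that for $0\le j\le m_k$,
$$\gamma^{t+2+j}\le2\eta,\qquad y^{t+2+j}=\lambda^jy^{t+2}+\mathrm{negl}.$$
If this holds for some $j<m_k$, then $\lambda^{-1/2}\le y^{t+2+j}\le2\rho$. By \eqref{eq:clock}, the next $\gamma$ is at most $\exp(-D^3(\lambda^{-1/2}-1))+\eta\le2\eta$. The error in $y$ grows by a uniformly negligible amount in each of $O(D)$ steps, so the claim follows. At time $t+2+m_k$, the distance $e_{k+1}$ from $y$ to $\bar y_{k+1}$ thus obeys the bound in \eqref{eq:error}.

\emph{One period.} Starting from a $0$-arrival, we obtain in turn
$$e_k=O(D^{3k}\lambda^{m_0})\le D^{-4}\qquad(1\le k\le L).$$
So a $0$-arrival leads through arrivals $1,\dots,L-1$ to another $0$-arrival. The estimates use only the definition of a $0$-arrival, so they hold with the same constants in every period.

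Let $Q^0$ be given by $\gamma=0$ and $y=\lambda^2\bar y_0+\rho$. A run then begins as at time $t+2$ above, with $k=0$. At the $k$th pulse $\gamma=\bar\gamma_k(1+O(1/D))$, and at all other times $\gamma\le2\eta$. Now (b) follows from \eqref{eq:sizes} and \eqref{eq:readout}. Since $Q_1=x+O(B)$ throughout, (c) follows as well.
\end{proof}

\subsection{Proof of stability of the simulation}\label{sec:stability}

\begin{theorem}[Stable simulation of a CA]\label{thm:stable}
Let $H>4$ and $\epsilon>0$, and let a CA be given. There are an nnPDA as in Definition~\ref{def:nnpda}, a state $Q^0$, integers $t_0,\tau$ and a number $\eta>0$ such that, for every input $w$, every $\eta$-run from $(Q^0,\mathbf 1_{X^0_1})$ satisfies the following.
\begin{enumerate}
\item[(a)] $\|K^{t_0+n\tau}-\mathbf 1_{X^n_1}\|\le\alpha+\epsilon$ for all $n\ge0$.
\item[(b)] $K^t_0<\vartheta$ for $t\le t_0$. For each $n$, the CA signals at step $n$ if and only if $K_0^t>\vartheta$ for some $t$ with $t_0+n\tau<t\le t_0+(n+1)\tau$.
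\item[(c)] For all $t\ge0$, $(Q^t,K^t)$ is within $\epsilon$ of the exact run.
\end{enumerate}
\end{theorem}
\begin{proof}
List the pulses of rounds 1 and 2 cyclically, giving $\Lambda_2$ the index $0$, and let $m_k$ be the value of $m(\cdot)$ on the $k$th pulse. By \eqref{eq:waits} and $r_2>r_1$, Proposition~\ref{prop:clock} applies. Put $t_0=m_0+1$ and $\tau=\sum_k(m_k+2)$.

Replacing a negligible $p$ by $0$, or $C$ by $K_0$, changes a step by a negligible amount. So after $t_0$ idle steps with negligible errors, the stack undergoes executions of rounds $1,2,1,2,\dots$. During the first $t_0$ steps any two runs differ negligibly, and the top cell is at most $\alpha+o(1)$. These steps end within $O(\mu^D)\le1/D$ of $\bar K^0_1$.

By induction, Proposition~\ref{prop:round} applies to every round. Since $\|\bar K^n_1-\chi^n_1\|=\alpha$, its parts (a) and (b) give (a) and (b) here. Part (c) of the two propositions gives (c). All estimates are uniform in $w$ and $n$, so one sufficiently large $D$ serves for all inputs and all times.
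\end{proof}

For $\epsilon<\frac12-\alpha$, rounding the stack in (a) recovers the CA row exactly. Stability in the sense of Stogin et al.\ asks that the stack stay close to a finite Boolean stack. In that sense neither the condition $H>4$ nor the constant $\alpha$ can be improved.

\begin{proposition}[The gain is optimal]\label{prop:sharp}
Consider a differentiable stack of any width and any gain $H>0$. Start it with finite support and apply any sequence of operators $\pi(p_+,p_-,C)$. For any finitely supported Boolean stacks $\bar K^t$,
$$\liminf_{t\to\infty}\|K^t-\bar K^t\|\ge\begin{cases}\alpha&H>4,\\ \frac12&H\le4.\end{cases}$$
\end{proposition}
\begin{proof}
The operator acts on each component as in Definition~\ref{def:stack}, and its three coefficients sum to $1$. So at time $t$ all sufficiently deep entries equal $f^t(0)$, while those of $\bar K^t$ are $0$. The numbers $f^t(0)$ increase to the least fixed point of $f$. For $H\le4$ we have $f'<1$ except possibly at $\frac12$, so that fixed point is $\frac12$.
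\end{proof}

\section{Neural Network as a Universal Machine}

It remains to choose the CA. We need one that is universal in linear time from a finite word. The following lemma is a variant of the classical constructions cited in Section 2.

\begin{lemma}\label{lem:universal}
There is a CA $U$ with the following property. For every deterministic multitape Turing machine $M$ there is an encoding $x\mapsto w_M(x)$, consisting of a fixed prefix, a letter-by-letter substitution and a fixed suffix, such that $U$ signals on $w_M(x)$ if and only if $M$ accepts $x$. If $M$ accepts in $T$ steps, then $U$ signals within $O_M(T+1)$ steps.
\end{lemma}
\begin{proof}
Split each tape at its head. At a constant cost in time, $M$ becomes a finite control with several stacks, padded below by blanks, with $x$ on the first stack. In one step it reads the tops and then pushes to, pops or keeps each stack. We let halting states repeat forever.

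The word $w_M(x)$ consists of delimited blocks $0,\dots,|x|+2$, written without the symbol $\sqcup$. Block $0$ holds the transition table and the state in binary. Block $j\ge1$ holds the $j$th entry of every stack and a mailbox with one command per stack, in binary fields whose widths depend only on $M$. The last two blocks hold only blank entries. One step of $M$ is a \emph{sweep} made of the following jobs.
\begin{itemize}
\item Job $0$ marks cell $1$ if the state is accepting. It then reads block $1$, looks up the transition, updates the state, and fills the mailbox of block $1$.
\item Job $j\ge1$, when block $j$ is not last, executes the commands in that block. A pop copies the corresponding entry from block $j+1$. A push exchanges the symbol in the command with the entry in block $j$. The mailbox is then copied to block $j+1$.
\item The job on the last block appends a copy of that block and ends the sweep.
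\end{itemize}
A sweep updates all stacks correctly and again leaves two final blocks of blank entries. Each job only compares and copies delimited fields. So one single-tape program with marking tracks, independent of $M$, performs every job $j$ inside blocks $j$ and $j+1$, in time bounded in terms of $M$.

The CA $U$ runs one head of this program for each sweep, storing the state of a head in the cell it scans. Each used cell records the parity of the sweep that owns it, and a head waits rather than enter a cell of the other parity. Initially the first sweep owns all cells, and new cells belong to the sweep that writes them. After job $j$, the head crosses block $j$ from left to right and hands each cell to the next sweep as it steps off. After its last job it also hands over the new block, and then disappears. A new head starts in cell $1$ whenever that cell is handed over. Heads cannot overtake one another, and each sweep finds the cells as the previous one left them. Let $F$ consist of the symbols carrying the acceptance mark.

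Let $c$ bound the duration of a job and its handover when there is no waiting. Job $j$ of sweep $n$ can run without waiting once two jobs are complete, where they exist: job $j-1$ of sweep $n$, and job $j+1$ of sweep $n-1$ (or the last job of that sweep, if it has no job $j+1$). By induction, job $j$ of sweep $n\ge1$ is complete by time $c(2n+j)$. Taking $j=0$ gives the time bound.
\end{proof}

\begin{theorem}[Universality with two neurons and one scalar stack]\label{thm:main}
For every $H>4$ and $\epsilon>0$ there are an nnPDA with two state neurons, one stack of width one and dyadic rational weights, a state $Q^0$, and a number $\eta>0$ with the following property. Let $M$ be any deterministic multitape Turing machine and $x$ any input. Start the network on the Boolean stack $\mathbf 1_{X^0_1}$ that encodes $w_M(x)$, which has length $O_M(|x|+1)$. Then in every $\eta$-run:
\begin{enumerate}
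\item[(a)] the top cell exceeds $\vartheta$ at some time if and only if $M$ accepts $x$;
\item[(b)] if $M$ accepts in $T$ steps, this happens within $O_M(T+1)$ steps;
\item[(c)] the network is within $\epsilon$ of its exact run at all times, and at fixed intervals the stack is within $\alpha+\epsilon$ of the Boolean encodings of the successive rows of $U$.
\end{enumerate}
The same holds for all weights in an open neighborhood of the chosen ones. It also holds when every neuron and cell is rounded after every step to a number of bits that depends only on $H$ and $\epsilon$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:stable} to $U$ with $\epsilon/2$, obtaining weights $W$ and a noise level $\eta_0$. All neurons and cells lie in $[0,1]$, so one step is continuous in the weights, uniformly in the state. Hence for all $W'$ in an open neighborhood of $W$, every $(\eta_0/2)$-run of $W'$ is an $\eta_0$-run of $W$. Choose dyadic weights in this neighborhood and put $\eta=\eta_0/2$. Claims (a)--(c) follow from Theorem~\ref{thm:stable}, Lemma~\ref{lem:universal} and the triangle inequality. Rounding to $\lceil\log_2(1/\eta)\rceil$ binary places produces an $\eta$-run.
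\end{proof}

\section{Discussion and Complexity}

The table compares the two universal networks.
\begin{center}
\begin{tabular}{lcc}
\hline
&Stogin et al.\ (2020)&Theorem~\ref{thm:main}\\
\hline
State neurons&6&2\\
Stacks&2&1\\
Stack width&4&1\\
Time&$O(T^2)$, single-tape&$O(T)$, multitape\\
Gain&sufficiently large&every $H>4$\\
\hline
\end{tabular}
\end{center}
Our network is specified by eight nonzero numbers. In an exact or uniformly rounded run, all cells below depth $O_M(|x|+1)+t$ are equal at time $t$, so the memory in use is finite. The linear time bound cannot be lowered in general. A bit at depth $i$ needs $i$ steps to influence the top, so parity already takes linear time under a letter-by-letter encoding.

The construction has costs. The weights, the precision and the period are independent of $M$ and $x$, but they are very large, and the tolerated noise is very small. For a network tailored to one single-tape machine, we obtain constant slowdown rather than real time. We also rely on the fact that $p_\pm$ are unnormalized scalars in this architecture. The proof does not apply when push, pop and no-op must form a probability vector, as in Joulin and Mikolov (2015). We do not know whether one neuron with a scalar stack can be universal.

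\section{Conclusion}

A single differentiable stack, driven by a periodic sequence of equal push and pop strengths, can run any one-dimensional cellular automaton, and two sigmoid neurons can generate that sequence stably. The nnPDA is therefore already universal. It simulates every multitape Turing machine in linear time and with bounded precision, at every gain for which its stack can be stable.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

J.~Albert and K.~Culik II (1987). A simple universal cellular automaton and its one-way and totalistic version. \emph{Complex Systems} 1.

O.~Bournez, J.~Cohen and A.~Wurm (2026). Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

F.~Chung, J.~Salehi and V.~Wei (1989). Optical orthogonal codes: design, analysis and applications. \emph{IEEE Trans.\ Inform.\ Theory} 35.

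S.~Chung and H.~Siegelmann (2021). Turing completeness of bounded-precision recurrent neural networks. \emph{NeurIPS} 34.

K.~Crounse and L.~Chua (1996). Arbitrary spatial convolution via CNN universal machine with $3\times3$ templates: methods and issues. Report UCB/ERL M96/5.

B.~DuSell and D.~Chiang (2023). The surprising computational power of nondeterministic stack RNNs. \emph{ICLR}. arXiv:2210.01343.

W.~Gilpin (2019). Cellular automata as convolutional neural networks. \emph{Phys.\ Rev.\ E} 100.

F.~Hennie (1965). One-tape, off-line Turing machine computations. \emph{Information and Control} 8.

F.~Hennie and R.~Stearns (1966). Two-tape simulation of multitape Turing machines. \emph{J.\ ACM} 13.

A.~Joulin and T.~Mikolov (2015). Inferring algorithmic patterns with stack-augmented recurrent nets. \emph{NeurIPS} 28.

G.~Koenigs (1884). Recherches sur les int\'egrales de certaines \'equations fonctionnelles. \emph{Ann.\ Sci.\ \'Ec.\ Norm.\ Sup.} (3) 1.

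A.~Mali, A.~Ororbia, D.~Kifer and L.~Giles (2023a). On the computational complexity and formal hierarchy of second order recurrent neural networks. arXiv:2309.14691.

A.~Mali, A.~Ororbia, D.~Kifer and L.~Giles (2023b). On the tensor representation and algebraic homomorphism of the neural state Turing machine. arXiv:2309.14690.

B.~Martin (1994). A universal cellular automaton in quasi-linear time and its S-m-n form. \emph{Theoret.\ Comput.\ Sci.} 123.

T.~Neary and D.~Woods (2009). Four small universal Turing machines. \emph{Fundamenta Informaticae} 91.

Y.~Rogozhin (1996). Small universal Turing machines. \emph{Theoret.\ Comput.\ Sci.} 168.

H.~Siegelmann and E.~Sontag (1995). On the computational power of neural nets. \emph{J.\ Comput.\ System Sci.} 50.

J.~\v{S}\'ima (2018). Three analog neurons are Turing universal. \emph{Theory and Practice of Natural Computing}.

A.~R.~Smith III (1972). Real-time language recognition by one-dimensional cellular automata. \emph{J.\ Comput.\ System Sci.} 6.

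J.~Stogin, A.~Mali and L.~Giles (2020). A provably stable neural network Turing Machine. arXiv:2006.03651.

X.~Wang (1991). Period-doublings to chaos in a simple neural network: an analytical proof. \emph{Complex Systems} 5.

D.-X.~Zhou (2020). Universality of deep convolutional neural networks. \emph{Appl.\ Comput.\ Harmon.\ Anal.} 48.

N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza (2026). When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.

\endgroup
\end{document}
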